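\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Multi-Layer Superposition Codes Improve the Error Exponents of Broadcast Channels with Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common message is sent to both receivers of a discrete memoryless broadcast channel, and a private message is sent to one of them, the strong user. The known error exponents for this problem come from superposition ensembles with one auxiliary random variable, with or without expurgation. We derive attainable exponents for any number of auxiliary variables, letting the weak user find the common message through any layer of the code. They include the best known random coding exponents, and on some channels they also exceed the expurgated ones. For suitable degraded channels, the weak user's exponent grows by an arbitrarily large factor while the strong user keeps the same positive exponent. No fixed number of layers suffices for all channels.

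We also prove an upper bound for arbitrary codes on channels with positive transition probabilities. For parallel binary symmetric channels, when the strong user needs only a vanishing error probability, it shows that the new exponent of the weak user is optimal in two regimes. One is a segment of the sum-capacity boundary, under a critical-rate condition. The other is the very noisy limit, at common rates above a critical value.
\end{abstract}

\section{Introduction}
A broadcast channel \cite{Cover} connects one transmitter to several receivers. With two receivers and degraded message sets, the \emph{weak user} wants only a common message, and the \emph{strong user} wants a private message as well. K\"orner and Marton \cite{KM} found the capacity region. It is achieved by the superposition code of \cite{Cover,Bergmans}, which has two layers: cloud centers, described by one auxiliary variable, and codewords around them. Inside the capacity region, each user has an error exponent, and one asks which pairs of exponents a single code can attain.

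The first answers are due to Gallager \cite{Gal74} and to K\"orner and Sgarro \cite{KS}, whose weak decoders use only the cloud centers. Upper bounds also appear in \cite{KS}. Kaspi and Merhav \cite{Kaspi} improved the lower bounds of \cite{Gal74} by analyzing optimal decoding of the i.i.d.\ ensemble. For the fixed composition ensemble, the exact random coding exponent of the weak user was studied by Merhav \cite{Bin}, and Averbuch and Merhav \cite{AM} gave exact formulas and universal decoders for both users. Averbuch, Weinberger and Merhav \cite{AWM} then improved the low-rate exponents by expurgation. All these works keep the two-layer code.

In this work we show that the two-layer structure itself can limit the exponents. We divide each cloud into nested sub-clouds, and let the weak user identify the cloud through a sub-cloud of any depth. The ingredients have earlier sources. Many-layer superposition goes back to \cite{Bergmans}, where each layer serves another receiver. Decoding a message through a finer layer is the indirect decoding of Nair and El Gamal \cite{NE}, introduced for three receivers. Our decoding metric extends that of \cite{AM}, and other tree ensembles were analyzed for a single user in \cite{GREM}. With two receivers, extra layers cannot enlarge the capacity region. They help the exponent because different layers resist different atypical noise patterns, and an error requires noise that defeats them all.

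Theorem~\ref{th:ach} gives the new exponents. To prove that the gain is real, we bound the exponents of codes with a given number of layers, for all auxiliary alphabets and all decoders, and after any expurgation that preserves the rates. To prove optimality, we bound the weak user's exponent for arbitrary codes. For parallel binary symmetric channels (BSCs), this yields the optimal exponent of the weak user in two regimes, the exact number of layers needed in the first of them, and degraded examples with an unbounded gain. We do not determine the exponent region of a general channel.

Section~\ref{s:pre} defines the problem and the ensemble, and Section~\ref{s:main} states the results. The lower bounds are derived in Section~\ref{s:low} and the upper bounds in Section~\ref{s:up}. Section~\ref{s:bsc} treats parallel BSCs. Two technical steps are left to the Appendix.

\section{Preliminaries}\label{s:pre}
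All alphabets are finite, logarithms are natural, and $[t]^+=\max(t,0)$. Vectors of length $n$ are in boldface, and $\hat I$ is empirical mutual information. The binary entropy and divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$, and $D(V\|W|P)$ is the conditional divergence.

We use the following facts on types \cite[Ch.~2]{CK}. There are polynomially many types. A conditional type class has $e^{n[H-o(1)]}$ elements, where $H$ is its conditional entropy. Under a memoryless channel, its elements are equally likely and its probability is $e^{-n[D+o(1)]}$, where $D$ is its conditional divergence from the channel. Consequently, if $\boldsymbol A$ is uniform on a conditional type class given $\boldsymbol c$, then for every $\boldsymbol b$ and $t$,
\begin{equation}\label{eq:tail}
\Pr\{\hat I(\boldsymbol A;\boldsymbol b|\boldsymbol c)\ge t\}\le e^{-n[t-o(1)]}.
\end{equation}

The memoryless channels to the strong and weak users are $W_y(y|x)$ and $W_z(z|x)$. No ordering between them is assumed. Let $R_y,R_{yz}>0$ and $R=R_y+R_{yz}$. A code sequence has rates $(R_y,R_{yz})$ if it has $M_y\ge e^{n[R_y-o(1)]}$ private and $M_{yz}\ge e^{n[R_{yz}-o(1)]}$ common messages. Its average error probabilities are $P_E^y$, for both messages at the strong user, and $P_E^z$, for the common message at the weak user. It \emph{attains} $(E_y,E_z)$ if $P_E^y\le e^{-n[E_y-o(1)]}$ and $P_E^z\le e^{-n[E_z-o(1)]}$. We write $E_z^*(R_y,R_{yz})$ for the supremum of $E_z$ over all code sequences with $P_E^y\to0$.

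A \emph{design of order} $K\ge0$ consists of a distribution $P$ of $(U_1,\dots,U_K,X)$ and numbers
\[
r_0=0,\qquad R_{yz}\le r_1\le\dots\le r_{K+1}=R .
\]
Put $U_{K+1}=X$ and $U^k=(U_1,\dots,U_k)$, with $U^0$ constant. Fix $n$-types $P_n\to P$ supported within the support of $P$.

A random tree is drawn as follows. Each of $\lceil e^{nR_{yz}}\rceil$ common messages owns $\lceil e^{n(r_1-R_{yz})}\rceil$ nodes of depth $1$, together with their descendants. For $2\le k\le K+1$, every node of depth $k-1$ has $\lceil e^{n(r_k-r_{k-1})}\rceil$ children. Each node of depth $k$ independently receives a label $\bu_k$, uniform on the conditional type class that $P_n$ prescribes given the labels $\bu^{k-1}$ of its ancestors. The private message selects a leaf owned by the common message, and the label $\bx$ of this leaf is sent. The usual superposition ensemble is the case $K=1$, $r_1=R_{yz}$. Taking $r_1>R_{yz}$ is rate splitting.

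A test channel $V$ may depend on all of $(u^K,x)$, and information measures are then computed under $P\times V$. For a test channel with output $Z$, let
\[
G(V)=\max_{1\le k\le K+1}\,[I(U^k;Z)-r_k].
\]
Call a tree \emph{regular} if, for every common message, every $\bz$ and every joint type $P_n\times V$, the message owns at most
\begin{equation}\label{eq:reg}
\exp\Big\{n\big[R-I(U^{K+1};Z)+\max\{-R_{yz},G(V)\}\big]+n^{2/3}\Big\}
\end{equation}
leaves whose path $\bu^{K+1}$ has this joint type with $\bz$. Here the information measures refer to $P_n\times V$. Appendix~\ref{a:reg} shows that the random tree is regular except with doubly exponentially small probability.

A \emph{code of order $K$} is a code sequence obtained from regular trees of one design of order $K$ by deleting messages and leaves in any way that preserves the rates $(R_y,R_{yz})$. Its decoders are arbitrary. Irregular trees are too rare to affect a random selection or expurgation argument, so the constructions of \cite{AM,AWM} yield codes of order $1$.

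\section{Main Results}\label{s:main}
\subsection{A bound based on multi-layer codes}
For a design $(P,r)$ of order $K$, define
\begin{align}
E_y(P,r)&=\min_{0\le k\le K}\min_V\big\{D(V\|W_y|P)+[I(X;Y|U^k)-(R-r_k)]^+\big\},\label{eq:Ey}\\
E_z(P,r)&=\min_V\big\{D(V\|W_z|P)+[G(V)]^+\big\}.\label{eq:Ez}
\end{align}

\begin{theorem}\label{th:ach}
For every broadcast channel and every design, the pair $(E_y(P,r),E_z(P,r))$ is attained by the ensemble averages, with decoders that do not depend on the channel. It is also attained by a code of order $K$.
\end{theorem}

Three comments relate this to earlier bounds.

\noindent\textbf{1.} For $K=1$ and $r_1=R_{yz}$, these are the exact random coding exponents of \cite{AM}, in the form of \cite[eqs.~(2),(3)]{AWM}. That form has $I(U,X;Y)$ in place of $I(X;Y)$. The minimum is the same, because averaging $V$ over $U$ given $X$ does not increase the divergence.

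\noindent\textbf{2.} This special case is already at least as good as both theorems of \cite{Kaspi}. In the i.i.d.\ ensemble, the transmitted pair $(\bu,\bx)$ has type $P_n$ with probability $e^{-o(n)}$. Revealing its type can only help optimal decoders, and it leaves them a fixed composition code with the same rates. Hence the i.i.d.\ exponents cannot exceed those of \cite{AM}.

\noindent\textbf{3.} An extra layer adds a term to the maximum $G(V)$, which helps the weak user. It also adds a term to the minimum in \eqref{eq:Ey}, but this may cost nothing if $r_k$ is large enough. Theorem~\ref{th:ach} is a random coding bound, and we do not claim that it contains the expurgated bounds of \cite{AWM} at low rates. The strict improvements below hold against those bounds too.

\subsection{Upper bounds}
The first upper bound applies to codes of a given order.

\begin{theorem}\label{th:ord}
Let a code of order $K$, with design $(P,r)$, attain $(E_y,E_z)$ with $P_E^y\to0$.

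(a) For $0\le k\le K$, the inequality $I(X;Y|U^k)\ge R-r_k$ holds under $V=W_y$, and under every $V(y|u^k,x)$ with $D(V\|W_y|P)<E_y$.

(b) $E_z\le D(V\|W_z|P)$ for every $V$ with $G(V)<0$.
\end{theorem}

The second applies to all codes. For a distribution $P_{UX}$ and a channel $T(z|u,y)$, let $(U,X,Y,Z)$ have the law $P_{UX}W_yT$, and put $V_T(z|u,x)=\sum_yW_y(y|x)T(z|u,y)$. Define
\[
\bar E(R_y,R_{yz})=\sup_{P_{UX}:\,I(X;Y|U)\ge R_y}\ \ \min_{T:\,I(U;Z)\le R_{yz}}D(V_T\|W_z|P_{UX}).
\]

\begin{theorem}\label{th:conv}
If all entries of $W_y$ and $W_z$ are positive, then $E_z^*(R_y,R_{yz})\le\bar E(R_y-\delta,R_{yz}-\delta)$ for every $0<\delta<R_{yz}$.
\end{theorem}

\subsection{Parallel binary symmetric channels}
Let $X=(X_1,\dots,X_q)\in\{\pm1\}^q$. Independently for each $l$, the bit $X_l$ reaches the strong user through a BSC with crossover probability $p_l$, and the weak user through one with crossover probability $p_l'$. Put
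\[
c_l=\log2-h(p_l),\qquad C=\sum_lc_l,\qquad L(p)=\log\frac{1-p}p,\qquad \rho_l=\Big[\frac{L(p_l')}{L(p_l)}-1\Big]^+ .
\]
Thus $-\rho_l$ is the slope, at rate $c_l$, of the sphere-packing exponent of the weak user's $l$th BSC. The condition $\rho_l\le1$ says that $c_l$ is not below its critical rate. Let $J$ be the number of distinct values among $\rho_1,\dots,\rho_q$, counting zero if it occurs.

\begin{theorem}\label{th:face}
Let $0<p_l,p_l'<1/2$ and $0<\max_l\rho_l\le1$. Let $R_y+R_{yz}=C$, with $R_{yz}$ at most the sum of $c_l$ over the indices that maximize $\rho_l$. Then
\[
E_z^*(R_y,R_{yz})=E^\circ:=\sum_{l:\,p_l'<p_l}d(p_l\|p_l').
\]
Moreover, there are $\gamma,\delta_0>0$, depending only on the channel and $R_{yz}$, such that at the rates $(R_y-\delta,R_{yz})$, for all $0<\delta\le\delta_0$:

(a) some design of order $J-1$ has $E_y(P,r)>0$ and $E_z(P,r)\ge E^\circ$;

(b) every code of order less than $J-1$ with $P_E^y\to0$ has $E_z\le E^\circ-\gamma$.
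\end{theorem}

So, under these assumptions, one auxiliary variable is strictly suboptimal whenever $J\ge3$.

For very noisy channels \cite{GalBook}, we can leave the boundary $R=C$. Let
\[
p_l=\tfrac12(1-\eta a_l),\qquad p_l'=\tfrac12(1-\eta b_l),\qquad a_l>0,\ b_l\ge0,\qquad A=\sum_la_l^2 .
\]
\emph{In the next two theorems and their proofs, rates, exponents and information measures are in units of $\eta^2/2$.} Order the indices so that $\theta_l=b_l/a_l$ is non-increasing. For $0<R_y<A$, let $s=(1,\dots,1,s_j,0,\dots,0)$, with $0<s_j\le1$, be determined by $\sum_l(1-s_l)a_l^2=R_y$. Put $B=\sum_ls_lb_l^2$.

\begin{theorem}\label{th:vn}
If $R_y+R_{yz}<A$ and $B/4\le R_{yz}\le B$, then
\begin{equation}\label{eq:vn}
\lim_{\eta\to0}E_z^*(R_y,R_{yz})=\big(\sqrt B-\sqrt{R_{yz}}\big)^2+\sum_l(1-s_l)\big([b_l-a_l]^+\big)^2 .
\end{equation}
The right side is attained, with $E_y>0$, by a design of order at most $q$.
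\end{theorem}

The first term is the exponent of the common message on its own share of the channel. The second is extracted by the extra layers from the share that carries the private message.

The last result concerns degraded channels, the setting of \cite{Kaspi}, with both exponents positive. Given an integer $N\ge1$, put $\alpha_l=2^{l+1}$ and $S=\sum_{l=1}^N\alpha_l^2$. Take $q=N+1$ and
\[
a_l=\sqrt2\,\alpha_l,\quad b_l=\alpha_l+1\quad(l\le N),\qquad b_{N+1}=0,
\]
and choose $a_{N+1}$ so that $A=100S^{3/2}$. Since $b_l<a_l$ for all $l$, the channel is degraded.

\begin{theorem}\label{th:gap}
Fix $N$ and $K$, and let $R=A/4$ and $R_{yz}=16$. For all small $\eta$, a design of order $N$ attains $(E_y,E_z)=(A/4,N)$, whereas every code of order $K$ that attains $E_y=A/4$ has $E_z\le4(K+1)$.
\end{theorem}

On this channel, Theorem~\ref{th:ach} therefore improves the weak user's exponents of \cite{Kaspi,AM,AWM} by a factor of at least $N/8$, at the same exponent for the strong user.

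\section{Derivation of the Lower Bounds}\label{s:low}
We prove Theorem~\ref{th:ach} and then specialize it to parallel BSCs.

\subsection{The Weak Decoder}
Give a node of depth $k\ge1$, with path $\bu^k$, the score $\hat I(\bu^k;\bz)-r_k$. The decoder finds a node of highest score, over all depths, and outputs its owner.

Condition on the transmitted path and on $\bz$, and let their joint type be $P_n\times V$. Some node on this path has score $G(V)$. An error thus requires a node of another message with a score at least as large. There are at most $2^{K+2}e^{nr_k}$ nodes of depth $k$. If such a node belongs to another message, its path is uniform on a type class and independent of the conditioning. By \eqref{eq:tail}, it reaches the score $G(V)$ with probability at most $e^{-n[G(V)+r_k-o(1)]}$. The conditional error probability is therefore at most $e^{-n([G(V)]^+-o(1))}$.

The type $V$ has probability at most $e^{-nD(V\|W_z|P_n)}$. Summing over types gives \eqref{eq:Ez}. We may pass from $P_n$ to $P$ because the objective is jointly continuous in $(P,V)$ on the compact set where $V$ vanishes wherever $W_z$ does.

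\subsection{The Strong Decoder}
This decoder selects a leaf maximizing $\hat I(\bu^{K+1};\by)$. Condition on the transmitted path and on $\by$. For $0\le k\le K$, at most $2^{K+2}e^{n(R-r_k)}$ other leaves share exactly $k$ nodes with that path. The path $\tilde\bu^{K+1}$ of such a leaf is uniform on a conditional type class given $\bu^k$. By the chain rule, it can be selected only if
\[
\hat I(\tilde\bu^{K+1};\by|\bu^k)\ge\hat I(\bu^{K+1};\by|\bu^k)\ge\hat I(\bx;\by|\bu^k).
\]
By \eqref{eq:tail}, these leaves cause an error with probability at most $\exp\{-n([\hat I(\bx;\by|\bu^k)-(R-r_k)]^+-o(1))\}$. Summing over $k$ and over types gives \eqref{eq:Ey}.

By Markov's inequality, with probability at least $1/3$ both error probabilities are at most three times their averages. For large $n$ some regular tree has this property, which proves Theorem~\ref{th:ach}.

\subsection{A Gallager-Type Form for Parallel BSCs}
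Let $X$ be uniform. Give each index $l$ an independent random level $\kappa_l\in\{1,\dots,K+1\}$, with $\Pr\{\kappa_l=k\}=e_{kl}$. Let $U_1$ contain $\kappa=(\kappa_l)$, and let $U_k$ contain the bits of level $k$. Write
\[
E_0(w,p)=\min_f\{d(f\|p)+w[\log2-h(f)]\}
\]
for Gallager's function. Its minimizer satisfies $L(f)=L(p)/(1+w)$. We claim that for all $1\ge w_1\ge\dots\ge w_{K+1}\ge0$,
\begin{align}
E_z(P,r)&\ge\sum_{k=1}^{K+1}\Big[\sum_le_{kl}E_0(w_k,p_l')-w_k(r_k-r_{k-1})\Big],\label{eq:Gz}\\
E_y(P,r)&\ge\min_{0\le k\le K}\ \max_{0\le\sigma\le1}\Big[\sum_{i>k}\sum_le_{il}E_0(\sigma,p_l)-\sigma(R-r_k)\Big].\label{eq:Gy}
\end{align}

Given $V$, let $f_{kl}=\Pr\{Z_l\ne X_l\,|\,\kappa_l=k\}$. Convexity and superadditivity of the divergence from a product law give $D(V\|W_z|P)\ge\sum_{k,l}e_{kl}d(f_{kl}\|p_l')$. Fano's inequality for each bit and the concavity of $h$ give
\[
I(U^k;Z)\ge I(U^k;Z|\kappa)\ge\sum_{i\le k}\sum_le_{il}[\log2-h(f_{il})].
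\]
With $w_{K+2}=0$, we also have $[G(V)]^+\ge\sum_k(w_k-w_{k+1})[I(U^k;Z)-r_k]$. These three inequalities prove \eqref{eq:Gz}.

For \eqref{eq:Gy}, use $[t]^+\ge\sigma t$ and apply the same two estimates to the bits of level above $k$. For $k=0$, use the unconditional crossover probabilities. Since $E_0(\sigma,p_l)/\sigma\to c_l$ as $\sigma\to0$,
\begin{equation}\label{eq:pos}
E_y(P,r)>0\quad\text{if}\quad R-r_k<\sum_{i>k}\sum_le_{il}c_l\ \text{ for }0\le k\le K.
\end{equation}

\section{Derivation of the Upper Bounds}\label{s:up}
\subsection{Codes of Order $K$}
We prove Theorem~\ref{th:ord} by sphere packing. We may assume that the divergence of $V$ is finite, and we approximate $V$ by conditional types supported within its support.

For (b), count the pairs consisting of a retained leaf and a vector $\bz$ of conditional type $V$ given its path. There are $e^{n[R+H(Z|U^{K+1})-o(1)]}$ such pairs. They are equally likely, with total probability $e^{-n[D(V\|W_z|P)+o(1)]}$. At most $e^{n[H(Z)+o(1)]}$ vectors $\bz$ occur, and each is decoded to one message. By \eqref{eq:reg}, the fraction of correctly decoded pairs is at most $e^{n[\max\{-R_{yz},G(V)\}+o(1)]}$, which vanishes. Hence $P_E^z\ge e^{-n[D(V\|W_z|P)+o(1)]}$.

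For (a), count the pairs consisting of a retained leaf and a vector $\by$ of conditional type $V$ given $(\bu^k,\bx)$. There are $e^{n[R+H(Y|U^k,X)-o(1)]}$ of them. Below any one node of depth $k$, at most $e^{n[H(Y|U^k)+o(1)]}$ vectors $\by$ occur, and each is decoded to one leaf. The fraction of correctly decoded pairs is thus at most $e^{n[r_k+I(X;Y|U^k)-R+o(1)]}$. If $I(X;Y|U^k)<R-r_k$, it follows that $E_y\le D(V\|W_y|P)$. If this strict inequality holds for $V=W_y$, the fraction vanishes uniformly over the conditional types near $W_y$. Their total probability tends to one, so $P_E^y\to1$, a contradiction.

\subsection{Arbitrary Codes}
We prove Theorem~\ref{th:conv} by simulating an output for the weak user from the output of the strong user. The argument combines Gallager's choice of auxiliary variable \cite{Gal74}, a change of measure as in \cite{Har}, and threshold bounds as in \cite{VH}.

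Take a code sequence with $P_E^y\to0$, let $M$ be the common message, and fix $0<\eps<\min(\delta,1)$. In this subsection, subscripts denote time. Let $\pi_t$ be the conditional law of $Y_t$ given $(M,Y^{t-1})$. There is a finite set $\mathcal U$ of positive distributions on $\mathcal Y$ such that every distribution is entrywise at most $e^\eps u$ for some $u\in\mathcal U$. Choose $U_t\in\mathcal U$, as a function of $(M,Y^{t-1})$, with $\pi_t\le e^\eps U_t$.

Given any channel $T$, draw $Z_t$ from $T(\cdot|U_t,Y_t)$ using fresh randomness. For each $(u,x,y,z)$, the terms
\[
1\{U_t=u,X_t=x\}\big[1\{Y_t=y,Z_t=z\}-W_y(y|x)T(z|u,y)\big]
\]
are bounded martingale differences, given the messages. By Azuma's inequality, the joint type of $(U_t,X_t,Y_t,Z_t)_{t\le n}$ is entrywise within $n^{-1/3}$ of the type of $(U_t,X_t)_{t\le n}$ times $W_yT$, except with probability $O(\exp\{-n^{1/3}/2\})$.

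\medskip\noindent\emph{The strong user's constraint.} There is a type $P_{UX}$, depending on $n$, such that with probability at least $n^{-O(1)}$ the strong user is correct and $(U_t,X_t)_{t\le n}$ has type $P_{UX}$. Compute $P_{Y|U}$ and $I(X;Y|U)$ under $P_{UX}W_y$, taking $P_{Y|U}$ uniform off the support of $P_U$. Since $W_y$ is positive, the logarithms below are bounded. So with probability at least $n^{-O(1)}$, the strong user is correct and
\[
\prod_tW_y(Y_t|X_t)\le e^{n[I(X;Y|U)+o(1)]}\prod_tP_{Y|U}(Y_t|U_t).
\]
For a fixed common message, the last product is a probability distribution in $\by$, because $u_t$ depends only on $y^{t-1}$. The decoding sets are disjoint, so this event has probability at most $e^{n[I(X;Y|U)+o(1)]}/M_y$. Therefore $I(X;Y|U)\ge R_y-\delta$ for large $n$.

\medskip\noindent\emph{The weak user's error.} Take a minimizing $T$ for this $P_{UX}$ in the definition of $\bar E(R_y-\delta,R_{yz}-\delta)$, and replace it by $(1-\eps)T+\eps/|\mathcal Z|$. By convexity,
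\[
I(U;Z)\le R_{yz}-\delta,\qquad D:=D(V_T\|W_z|P_{UX})\le\bar E(R_y-\delta,R_{yz}-\delta)+O(\eps).
\]
Let $Q(z|u)=\sum_yu(y)T(z|u,y)$. Non-negativity of divergence gives $\bE\log[Q(Z|U)/P_Z(Z)]\le I(U;Z)$. All logarithms are again bounded. Hence the event $\mathcal B$ that both
\begin{align*}
\prod_tV_T(Z_t|U_t,X_t)&\le e^{n[D+o(1)]}\prod_tW_z(Z_t|X_t),\\
\prod_tQ(Z_t|U_t)&\le e^{n[R_{yz}-\delta+o(1)]}\prod_tP_Z(Z_t)
\end{align*}
has probability at least $n^{-O(1)}$. Apply the weak decoder to the simulated vector.

Given both messages, the law of $(\by,\bz)$ factors as
\[
\prod_tV_T(z_t|u_t,x_t)\cdot\prod_t\frac{W_y(y_t|x_t)T(z_t|u_t,y_t)}{V_T(z_t|u_t,x_t)} .
\]
For fixed $\bz$, the second product sums to one over $\by$: sum over $y_n$ first, then over $y_{n-1}$, and so on. Thus
\[
\Pr\{\mathcal B,\text{ error}\}\le e^{n[D+o(1)]}P_E^z .
\]

Given only the common message, the law of $(\by,\bz)$ is $\prod_t\pi_t(y_t)T(z_t|u_t,y_t)$, which is at most
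\[
e^{n\eps}\prod_tQ(z_t|u_t)\cdot\prod_t\frac{u_t(y_t)T(z_t|u_t,y_t)}{Q(z_t|u_t)} .
\]
The second product again sums to one over $\by$. Since the weak user's decoding sets are disjoint,
\[
\Pr\{\mathcal B,\text{ correct}\}\le e^{n[R_{yz}-\delta+\eps+o(1)]}/M_{yz},
\]
which is exponentially small. It follows that $P_E^z\ge e^{-n[D+o(1)]}$. Letting $\eps\to0$ proves Theorem~\ref{th:conv}.

\section{Derivations for Parallel BSCs}\label{s:bsc}
\subsection{The Sum-Capacity Boundary}
We prove Theorem~\ref{th:face}. Let $V^\circ$ be the product of BSCs with crossover probabilities $p_l^\circ=\max(p_l,p_l')$. It is obtained from $W_y$ by a further product $T^\circ$ of BSCs, and $D(V^\circ\|W_z|P)=E^\circ$ for every $P$.

\medskip\noindent\emph{Part (a).} Let $w_1>\dots>w_J$ be the distinct values of $\rho_l$, and give level $k$ to the indices with $\rho_l=w_k$. For $1\le k<J$, let $r_k$ be the sum of $c_l$ over the levels up to $k$, and let $r_J=C-\delta$. For small $\delta$ this is a design of order $J-1$, and \eqref{eq:pos} holds. If $\rho_l>0$, the minimizer in $E_0(\rho_l,p_l')$ is $p_l$, so $E_0(\rho_l,p_l')-\rho_lc_l=d(p_l\|p_l')$. Hence \eqref{eq:Gz} gives $E_z(P,r)\ge E^\circ$. Letting $\delta\to0$ slowly with $n$ shows that $E_z^*(R_y,R_{yz})\ge E^\circ$.

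\medskip\noindent\emph{Optimality.} In Theorem~\ref{th:conv}, the constraint $I(X;Y|U)\ge R_y-\delta$ implies $I(U;Y)\le R_{yz}+\delta$. Take $T=(1-\eps)T^\circ+\eps2^{-q}$ with $\eps=2\delta/(R_{yz}+\delta)$. Then $I(U;Z)\le(1-\eps)I(U;Y)\le R_{yz}-\delta$, and the divergence is at most $E^\circ+O(\delta)$. So $E_z^*\le E^\circ$.

\medskip\noindent\emph{Part (b).} Take a code of order $K\le J-2$ with total rate $C-\delta$. Below, a constant depends only on the channel and $R_{yz}$. Let $\Delta_k(V)=q\log2-H(Z|U^k)$. This is convex in $V$ and is at least $I(U^k;Z)$. By data processing and Theorem~\ref{th:ord}(a),
\begin{equation}\label{eq:feas}
\Delta_k(V^\circ)\le q\log2-H(Y|U^k)=C-I(X;Y|U^k)\le r_k+\delta ,
\end{equation}
where $Y$ is the output of $W_y$. For $k=K+1$ the last step is an identity.

Consider the convex problem of minimizing $D(V\|W_z|P)$ subject to $\Delta_k(V)\le r_k$ for $1\le k\le K+1$. The channel $V_u\equiv2^{-q}$ is strictly feasible. By mixing with $V_u$, Theorem~\ref{th:ord}(b) shows that $E_z$ is at most the value of this problem. By Lagrange duality, there are $\mu_k\ge0$ for which this value equals $\min_V\mathcal L(V)$, where
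\[
\mathcal L(V)=D(V\|W_z|P)+\sum_k\mu_k[\Delta_k(V)-r_k].
\]
Since $\mathcal L(V_u)\ge0$ and $r_k\ge R_{yz}$, the sum $\sum_k\mu_k$ is at most the constant $\Lambda=D(V_u\|W_z|P)/R_{yz}$. By \eqref{eq:feas}, $\mathcal L(V^\circ)\le E^\circ+\Lambda\delta$.

We now improve on $V^\circ$. Let $P^\circ=P\times V^\circ$, take expectations under $P^\circ$, and set
\[
\Phi=\log\frac{V^\circ(Z|X)}{W_z(Z|X)}+\sum_k\mu_k\log P^\circ(Z|U^k),\qquad \phi=\Phi-\bE[\Phi|U^{K+1}].
\]
The function $\phi$ is bounded by a constant, so $V=V^\circ(1-t\phi)$ is a channel for a small constant $t>0$. Splitting each logarithm at $V^\circ$ gives
\[
\mathcal L(V)=\mathcal L(V^\circ)-t\,\bE\phi^2+D(V\|V^\circ|P)+\sum_k\mu_kD\big((P\times V)_{Z|U^k}\,\|\,P^\circ_{Z|U^k}\,|\,P\big).
\]
Each divergence here is at most $t^2\bE\phi^2$, by data processing and the $\chi^2$ bound. For $t\le1/(2+2\Lambda)$ we obtain
\[
E_z\le E^\circ+\Lambda\delta-\tfrac t2\,\bE\phi^2 .
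\]
Appendix~\ref{a:phi} shows that $\bE\phi^2$ is at least a positive constant when $K\le J-2$. This proves (b).

\subsection{The Very Noisy Limit}
We prove Theorem~\ref{th:vn}, in units of $\eta^2/2$. Pinsker's inequality, which is strict for distinct distributions, gives
\begin{equation}\label{eq:pin}
E_0(w,p_l')\ge\frac{w\,b_l^2}{1+w},\qquad E_0(w,p_l)\ge\frac{w\,a_l^2}{1+w},\qquad c_l>a_l^2 .
\end{equation}

For upper bounds we use a Taylor expansion. Say that a law on $\{\pm1\}^q$ has \emph{drift} $f\in\mathbb R^q$ if it equals $2^{-q}[1+\eta\sum_lf_lz_l+O(\eta^2)]$. Independent bits with means $\eta f_l+O(\eta^2)$ have drift $f$, and the drift of a mixture is the average drift. Two laws with drifts $f$ and $g$ have divergence
\begin{equation}\label{eq:drift}
\sum_l(f_l-g_l)^2+O(\eta).
\end{equation}
All drifts below are uniformly bounded, so the error terms do not depend on the auxiliary alphabets or distributions.

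Let $\rho=\sqrt{B/R_{yz}}-1\in[0,1]$. We have $R_{yz}<\sum_ls_la_l^2$ and $B\ge\theta_j^2\sum_ls_la_l^2$. Hence
\begin{equation}\label{eq:theta}
\theta_l\le1+\rho\qquad\text{for }l\ge j.
\end{equation}

\noindent\emph{Attainability.} Put $e_{1l}=s_l$, $r_1=R_{yz}$ and $w_1=\rho$. Give each index with $s_l<1$, in increasing order, one further level $k$, with
\[
e_{kl}=1-s_l,\qquad r_k-r_{k-1}=(1-s_l)a_l^2,\qquad w_k=[\theta_l-1]^+ .
\]
The weights are non-increasing by \eqref{eq:theta}. Condition \eqref{eq:pos} follows from $c_l>a_l^2$ and $R<A$. Substituting \eqref{eq:pin} into \eqref{eq:Gz} gives the right side of \eqref{eq:vn}.

\medskip\noindent\emph{Optimality.} We first enhance the strong user's channel, a device familiar from \cite{WSS}. Replace $a_l$ by $\max\{a_l,b_l/(1+\rho)\}$, which cannot decrease $E_z^*$. By \eqref{eq:theta}, only indices $l<j$ change. The ordering, $s$, $B$ and the right side of \eqref{eq:vn} are preserved. So we may assume $\theta_l\le1+\rho$ for all $l$.

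Apply Theorem~\ref{th:conv} with $\delta<R_{yz}/2$. Given $P_{UX}$, let $m_l=\bE[X_l|U]$, $t_l=\bE m_l^2$ and $B(t)=\sum_lt_lb_l^2$. By \eqref{eq:drift}, $I(X;Y|U)=\sum_l(1-t_l)a_l^2+O(\eta)$. Let $v_l=\min(a_l,b_l)$ and $\lambda\in[0,1]$. Let $T$ draw the bits $Z_l$ independently, with means
\[
(1-\eta\max_ib_i)\,\big[\eta(\lambda b_l-v_l)m_l+(v_l/a_l)Y_l\big]\in[-1,1].
\]
Given $(U,X)$, the output has drift $\lambda b_lm_l+v_l(X_l-m_l)$. Therefore
\begin{gather*}
I(U;Z)\le\lambda^2B(t)+O(\eta),\\
D(V_T\|W_z|P_{UX})=(1-\lambda)^2B(t)+\sum_l(1-t_l)(b_l-v_l)^2+O(\eta).
\end{gather*}
Take the largest $\lambda\le1$ with $\lambda^2B(t)\le R_{yz}-2\delta$. Let $\eta\to0$ and then $\delta\to0$. By compactness, $\limsup E_z^*$ is at most the maximum of
\[
F(t)=\Big(\big[\sqrt{B(t)}-\sqrt{R_{yz}}\,\big]^+\Big)^2+\sum_l(1-t_l)\big([b_l-a_l]^+\big)^2
\]
over $t\in[0,1]^q$ with $\sum_lt_la_l^2\le\sum_ls_la_l^2$.

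It remains to show that $F(t)\le F(s)$. The vector $s$ fills the largest ratios $\theta_l$ first. So for every non-negative, non-decreasing $g$,
\begin{equation}\label{eq:greedy}
\sum_lt_la_l^2g(\theta_l)\le\sum_ls_la_l^2g(\theta_l).
\end{equation}
In particular $B(t)\le B$, so the first term of $F(t)$ equals $wB(t)/(1+w)-wR_{yz}$ for some $w\in[0,\rho]$. The function $\theta^2w/(1+w)-([\theta-1]^+)^2$ rises from $0$ to $w$ on $[0,1+w]$ and falls afterwards. Let $g_w$ equal this function on $[0,1+w]$ and equal $w$ beyond it. By \eqref{eq:greedy} and $R_{yz}=B/(1+\rho)^2$,
\[
F(t)\le\sum_l\big([b_l-a_l]^+\big)^2+\sum_ls_la_l^2\Big[g_w(\theta_l)-\frac{w\,\theta_l^2}{(1+\rho)^2}\Big].
\]
Each bracket is non-decreasing in $w\in[0,\rho]$, because $\partial g_w(\theta)/\partial w=\min\{1,\theta^2/(1+w)^2\}$ and $\theta_l\le1+\rho$. At $w=\rho$ the right side equals $F(s)$. This proves Theorem~\ref{th:vn}.

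\subsection{An Unbounded Gain on Degraded Channels}
We prove Theorem~\ref{th:gap}. For attainability, give index $l$ the level $l$. Take $r_k=\sum_{l\le k}\alpha_l^2$ and $w_k=1/\alpha_k$ for $1\le k\le N$, and $w_{N+1}=0$. By \eqref{eq:pin} with $\sigma=1$, every term of the minimum in \eqref{eq:Gy} is at least $(A-2r_k)/2-(A/4-r_k)=A/4$. By \eqref{eq:Gz} and \eqref{eq:pin}, $E_z(P,r)\ge\sum_{l\le N}(b_l-\alpha_l)^2=N$.

Now take any code of order $K$ that attains $E_y=A/4$. Let $m_{0l}=0$, and let $m_{kl}=\bE[X_l|U^k]$ for $k\ge1$. The increments in $k$ are orthogonal, so the numbers $e_{kl}=\bE(m_{kl}-m_{k-1,l})^2$ satisfy $\sum_ke_{kl}=1$. Put
\[
\Gamma_k=\sum_{l\le N}e_{kl}\alpha_l^2,\qquad B_k=\sum_{l\le N}e_{kl}b_l^2,\qquad S_k=\sum_{i\le k}\Gamma_i\le S,\qquad \eps=2S/A .
\]

\noindent\emph{The strong user forces large rates $r_k$.} Fix $1\le k\le K$ and let $A_k=A-2S_k$. Then $\sum_la_l^2\,\bE(X_l-m_{kl})^2\le A_k$. Consider the test channel with independent output bits and drift $a_l[m_{kl}+\lambda(X_l-m_{kl})]$. By \eqref{eq:drift},
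\[
D(V\|W_y|P)\le(1-\lambda)^2A_k+O(\eta),\qquad I(X;Y|U^k)\le\lambda^2A_k+O(\eta).
\]
Choose $\lambda\in[0,1]$ with $(1-\lambda)^2A_k=A/4-\sqrt\eta$. For small $\eta$ the divergence is below $A/4$. Theorem~\ref{th:ord}(a) then gives
\[
r_k+O(\sqrt\eta)\ge\frac A4-\Big(\sqrt{A_k}-\frac{\sqrt A}2\Big)^2=\frac{2S_k\sqrt{A_k}}{\sqrt A+\sqrt{A_k}}\ge S_k\frac{A_k}A\ge(1-\eps)S_k .
\]
For $k=K+1$ we have $r_k=A/4\ge S_k$ directly. Average these bounds with $r_k\ge16$, using the weights $1-\eps$ and $\eps$. For small $\eta$,
\begin{equation}\label{eq:rk}
r_k\ge(1-\eps)^2S_k+15\eps,\qquad1\le k\le K+1 .
\end{equation}

\noindent\emph{A test channel for the weak user.} Take independent output bits with drift $b_l\sum_k\lambda_k(m_{kl}-m_{k-1,l})$, where $\lambda_k=(1-\eps)\sqrt{\Gamma_k/B_k}\le1$, and $\lambda_k=0$ if $B_k=0$. By \eqref{eq:drift} and \eqref{eq:rk},
\[
I(U^k;Z)\le(1-\eps)^2S_k+O(\eta)<r_k .
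\]
Theorem~\ref{th:ord}(b) gives
\begin{equation}\label{eq:sum}
E_z\le\sum_{k=1}^{K+1}\big(\sqrt{B_k}-\sqrt{\Gamma_k}+\eps\sqrt{\Gamma_k}\big)^2+O(\eta).
\end{equation}
Since $e_{kl}\le1$ and $\sum_{i<l}\alpha_i<\alpha_l$,
\[
\Big(\sum_{l\le N}e_{kl}\alpha_l\Big)^2\le\sum_{l\le N}e_{kl}\alpha_l\Big(\alpha_l+2\sum_{i<l}\alpha_i\Big)\le3\Gamma_k .
\]
Also $b_l^2-\alpha_l^2\le\frac94\alpha_l$, so $B_k-\Gamma_k\le\frac94\sqrt{3\Gamma_k}$. It follows that $0\le\sqrt{B_k}-\sqrt{\Gamma_k}\le\frac98\sqrt3<1.95$. Finally, $\eps\sqrt{\Gamma_k}\le\eps\sqrt S=0.02$. Each term of \eqref{eq:sum} is below $3.9$, which proves Theorem~\ref{th:gap}.

\subsection{A Numerical Example}
Let $p=(0.2,0.2,0.01)$ and $p'=(0.1,0.15,0.4)$. The capacities of the strong and weak users are about $1.023$ and $0.659$ nats. The values $\rho_l$ are about $0.585$, $0.251$ and $0$, so $J=3$. For $R=C$ and $R_{yz}\le c_1\approx0.193$, Theorem~\ref{th:face} gives
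\[
E_z^*=d(0.2\|0.1)+d(0.2\|0.15)\approx0.0534,
\]
attained with $U_1=X_1$ and $U_2=X_2$. With one auxiliary variable, \eqref{eq:Gz} gives about $0.0444$ for $U_1=X_1$ and about $0.0474$ for $U_1=(X_1,X_2)$. By Theorem~\ref{th:face}(b), no other choice of $U_1$, and no expurgation that preserves the rates, reaches $E_z^*$.

\appendix
\section{Appendix}
\subsection{Random trees are regular}\label{a:reg}
Fix a common message, a vector $\bz$ and a joint type $P_n\times V$. Let $N_k$ count the message's nodes of depth $k$ whose path has, with $\bz$, the joint type given by the $(U^k,Z)$ marginal. Put $N_0=1$, $r_0'=R_{yz}$, and $r_k'=r_k$ for $k\ge1$. Given the labels of smaller depth, $N_k$ is binomial, with mean
\[
\nu_k\le n^{O(1)}N_{k-1}\exp\{n[r_k'-r_{k-1}'-I(U_k;Z|U^{k-1})]\}.
\]
A binomial variable with mean $\nu$ is at least $t>\nu$ with probability at most $(e\nu/t)^t$. So for $n\ge4$, we have $N_k\le e^{\sqrt n}\max(1,\nu_k)$ except with probability $\exp\{-e^{\sqrt n}\}$. Iterating gives, for large $n$,
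\[
N_{K+1}\le e^{n^{2/3}}\max_{0\le k\le K+1}\exp\{n[R-r_k'-I(U^{K+1};Z|U^k)]\}.
\]
By the chain rule, this is \eqref{eq:reg}. There are only exponentially many choices of message, $\bz$ and type, so a union bound completes the proof.

\subsection{A lower bound on $\bE\phi^2$}\label{a:phi}
Put $w_k=\sum_{i\ge k}\mu_i$ for $1\le k\le K+1$, and let $2\beta$ be the smallest gap between distinct values of $\rho_l$. Each $w_k$ is at distance less than $\beta$ from at most one of these $J\ge K+2$ values. Hence there is an index $l$ with
\[
|w_k-\rho_l|\ge\beta\qquad\text{for all }k.
\]
Fix it, and let $L=L(p_l^\circ)>0$, so that $L(p_l')=(1+\rho_l)L$.

For a function of $z$, let $\partial$ denote its value at $(1,\dots,1)$ minus its value after flipping the $l$th bit. Put $\psi_k=\partial\log P^\circ(\cdot|U^k)$, a function of $U^k$. Then
\[
\partial\phi=-\rho_lLX_l+\sum_k\mu_k\psi_k,\qquad \|\partial\phi\|^2\le\frac{2\,\bE\phi^2}{\min V^\circ},
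\]
where $\|\cdot\|$ is the $L^2$ norm.

Let $m_0=0$, $m_k=\bE[X_l|U^k]$ for $k\ge1$, and $\tau_k=\|X_l-m_k\|$. Then $1=\tau_0\ge\tau_1\ge\dots\ge\tau_{K+1}=0$. Since $V^\circ$ is positive, $\psi_k$ is a Lipschitz function of the conditional law of $X$ given $U^k$. It equals $\pm L$ when that law is concentrated on $\{x_l=\pm1\}$. Conditioning the law on the actual value of $X_l$ moves it by $|X_l-m_k|/2$ in total variation. Hence $\|\psi_k-LX_l\|\le c\,\tau_k$ for a constant $c$.

For $1\le k\le K+1$, write
\[
(w_k-\rho_l)LX_l+\sum_{i<k}\mu_i\psi_i=\partial\phi-\sum_{i\ge k}\mu_i(\psi_i-LX_l).
\]
The sum on the left is a function of $U^{k-1}$, and it is zero for $k=1$. So the left side has norm at least $\beta L\tau_{k-1}$, and
\[
\beta L\,\tau_{k-1}\le\|\partial\phi\|+c\Lambda\,\tau_k .
\]
Starting from $\tau_{K+1}=0$ and descending to $k=1$, we find that $1=\tau_0$ is at most a constant times $\|\partial\phi\|$. Thus $\bE\phi^2$ is at least a positive constant, whatever the auxiliary alphabets are.

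\end{document}
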